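# A short proof of the Wolsey–Yaman convex hull theorem for constant capacity flow sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a path whose inflow and outflow arcs all have a setup variable and the same capacity. Suppose that the cumulative net inflows are bounded from above only, and that these bounds are congruent modulo the capacity. Wolsey and Yaman showed that adding flow cover inequalities to the linear relaxation gives the convex hull of this set, thereby settling the case of the constant capacity single node flow set. We give a short, self-contained proof of their theorem. After writing inflows and outflows in a common signed form, we lift any point that satisfies the inequalities into their extended formulation in one greedy pass. No characterization of extreme points and no Fourier–Motzkin elimination is needed.

**Keywords** Single node flow set · Flow cover inequalities · Convex hull · Extended formulation · Total unimodularity

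**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Our subject is the main result of Wolsey and Yaman [12, Theorem 1], a linear description of a fixed charge flow set on a path. We write $[1,n]=\{1,\dots,n\}$ and $\alpha(T)=\sum_{j\in T}\alpha_j$.

Let $N$ be a finite set of arcs, partitioned into inflow arcs $N^+$ and outflow arcs $N^-$. Let $N_1\subseteq\dots\subseteq N_n=N$, where $N_t$ consists of the arcs attached to the first $t$ nodes of the path, and put $N_t^\pm=N_t\cap N^\pm$. Given a capacity $c>0$ and reals $b_1,\dots,b_n$, the set $X_\le$ consists of the solutions $(x,z)$ of

$$x(N_t^+)-x(N_t^-)\le b_t\qquad t\in[1,n],\tag{1}$$

$$0\le x_j\le cz_j\qquad j\in N,\tag{2}$$

$$z_j\in\{0,1\}\qquad j\in N.\tag{3}$$

We assume throughout that the bounds have a common residue $b$ modulo $c$, that is,

$$b_t=ck_t+b\quad\text{with } k_t\in\mathbb Z\text{ and }0\le b<c,$$

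and we set $\lambda=c-b>0$. The $b_t$ may have either sign. The *flow cover inequalities* are

$$x(T)-b\,z(T)\le\lambda k_t+x(N_t^-\setminus V)+\lambda z(V)\qquad t\in[1,n],\ T\subseteq N_t^+,\ V\subseteq N_t^-,\tag{4}$$

where $T$ and $V$ may be empty. Let $P$ be the polytope defined by (1), (2), (4) and $z_j\le1$ for $j\in N$. The theorem states that $\operatorname{conv}(X_\le)=P$.

The closest earlier work is the following.

1. For $n=1$, the set $X_\le$ is the constant capacity single node flow set, and the assumption on residues is vacuous. Padberg, Van Roy and Wolsey [9] found the convex hull when $N^-=\emptyset$. Atamtürk [1] treated inflows and outflows with unbounded integer variables $z_j$. According to [12], the version with outflows and binary variables was stated in [2], but no proof of it could be located.

2. Wolsey and Yaman [12] proved the theorem for all $n$, in three stages. They first characterize the extreme points through regeneration intervals, building on [4, 8]. They then derive an extended formulation and prove its total unimodularity by an induction over pairs of columns. Finally, a second induction removes the additional variables by Fourier–Motzkin elimination and discards the redundant inequalities that arise. We know of no other proof.

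We keep the extended formulation of [12], up to a linear change of variables, but argue differently. Our proof consists of:

1. a signed notation that treats inflows and outflows together, in which the validity of (4) is the usual mixed integer rounding argument (Sect. 2);
2. a direct signing of rows, showing that the extended formulation is integral (Sect. 3.1);
3. a greedy rule that lifts each point of $P$ into the extended formulation (Sect. 3.2).

The third step is the main simplification. It replaces the whole elimination, and it makes the analysis of extreme points unnecessary.

We use only the following textbook facts on totally unimodular (TU) matrices; see [10, Chap. 19].

- A matrix is TU if every subset of its rows can be given signs so that the signed sum has all entries in $\{0,\pm1\}$ (Ghouila-Houri [5]).
- A TU matrix remains TU when a row or column is negated, or when a unit row or unit column is appended.
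- If $A$ is TU and $d$ is integer, then $\{\xi:A\xi\le d\}$ is the convex hull of its integer points (Hoffman and Kruskal [6]).

## 2 The flow cover inequalities in signed form

Dividing $x$, $b_t$, $b$ and $\lambda$ by $c$, we may assume in all proofs that $c=1$, so that $b+\lambda=1$. We abbreviate the signed flow on arc $j$ and its two variable bounds by

$$(\ell_j,\,y_j,\,u_j)=\begin{cases}(0,\ x_j,\ z_j)& j\in N^+,\\ (-z_j,\ -x_j,\ 0)& j\in N^-.\end{cases}$$

Thus $y$ determines $x$, and $\ell$ and $u$ are linear functions of $z$. In this notation $P$ is given by

$$y(N_t)\le k_t+b\qquad t\in[1,n],\tag{5}$$

$$\ell\le y\le u,\qquad 0\le z\le1,\tag{6}$$

$$y(R)-b\,u(R)+\lambda\,\ell(N_t\setminus R)\le\lambda k_t\qquad t\in[1,n],\ R\subseteq N_t.\tag{7}$$

Indeed, (7) is (4) with $R=T\cup(N_t^-\setminus V)$. The set $X_\le$ consists of the solutions of (5) and (6) with $z$ integer.

The validity of (7) is well known; see [7] for the link between flow covers and mixed integer rounding. We include the argument for completeness.

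**Lemma 1** *Every point of $X_\le$ satisfies (7).*

*Proof* Put $q=u(R)+\ell(N_t\setminus R)$ and $s=y(R)+\ell(N_t\setminus R)$. The left-hand side of (7) equals $s-bq$. Moreover $q$ is an integer, $s\le q$, and $s\le y(N_t)\le k_t+b$. If $q\le k_t$, then $s-bq\le\lambda q\le\lambda k_t$. If $q\ge k_t+1$, then $s-bq\le k_t+b-b(k_t+1)=\lambda k_t$. $\square$

## 3 The convex hull

### 3.1 An extended formulation

We split the signed flow as $y=v+bw$. One should think of $v_j$ as the integer part of $y_j$, and of $w_j$ as marking the one arc, if any, that carries the remainder $b$. Let $Q$ be the set of points $(v,w,z)$ satisfying

$$v(N_t)\le k_t\qquad t\in[1,n],\tag{8}$$

$$w(N)\le1,\tag{9}$$

$$v_j+w_j\le u_j\qquad j\in N,\tag{10}$$

$$v_j\ge\ell_j\qquad j\in N,\tag{11}$$

$$w\ge0,\qquad 0\le z\le1.\tag{12}$$

This is the relaxation of the formulation in [12, Proposition 2]. In the variables used there, $w_j=z_j^2$, while $v_j=z_j^1$ on $N^+$ and $v_j=-z_j^1-z_j^2$ on $N^-$. The signing in the next proof is the standard one for a union of two laminar families, a class of TU matrices due to Edmonds [3]; see [11, Chap. 41].

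**Proposition 1** *If $(v,w,z)\in Q$, then the point $(x,z)$ with signed flow $y=v+bw$ lies in $\operatorname{conv}(X_\le)$.*

*Proof* We have $\ell\le v\le y\le v+w\le u$ and $y(N_t)=v(N_t)+b\,w(N_t)\le k_t+b$. So the integer points of $Q$ are mapped into $X_\le$. As the map is linear and the $k_t$ are integers, it suffices to show that the constraint matrix of $Q$ is TU.

Consider first the matrix of the left-hand sides of (8)–(10), and choose any subset of its rows. Sign the chosen rows of (8) alternately $+,-,+,\dots$ in order of decreasing $t$. Give (9) the sign $+$ and the rows of (10) the sign $-$. Since the sets $N_t$ are nested, the chosen rows of (8) that contain $v_j$ come first in this order. Hence (8) and (9) together contribute $0$ or $1$ to each column, while (10) contributes $0$ or $-1$. This matrix is therefore TU.

Up to signs, the full matrix is obtained by appending the unit rows (11), then a unit column for each $z_j$, and then the unit rows (12). Here we use that $z_j$ occurs just once in (10) and (11): in (10) if $j\in N^+$, and in (11) if $j\in N^-$. Thus the full matrix is TU. $\square$

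### 3.2 Projection

**Theorem 1** (Wolsey and Yaman [12]) *If $b_t\bmod c=b$ for all $t\in[1,n]$, then $\operatorname{conv}(X_\le)=P$.*

*Proof* Lemma 1 gives $\operatorname{conv}(X_\le)\subseteq P$. Conversely, let $(x,z)\in P$. By Proposition 1, it is enough to write $y=v+bw$ with $(v,w,z)\in Q$.

Number the arcs $1,\dots,|N|$ so that every $N_t$ is an initial segment. For $j=1,\dots,|N|$ in turn, let $w_j$ be the largest number such that

$$w_1+\dots+w_j\le1,\qquad y_j+\lambda w_j\le u_j,\qquad y_j-bw_j\ge\ell_j.\tag{13}$$

The value $0$ is admissible, by (6) and the previous step. So $w_j\ge0$, and at least one of the three inequalities holds with equality. Put $v=y-bw$. Then $v_j+w_j=y_j+\lambda w_j$, so (9)–(12) hold. It remains to verify (8) for each $t$.

*Case 1: $w(N_t)=1$.* By (5), $v(N_t)=y(N_t)-b\le k_t$.

*Case 2: $w(N_t)<1$.* The first inequality of (13) is slack for every $j\in N_t$, so each such $j$ has $v_j+w_j=u_j$ or $v_j=\ell_j$. Let $R=\{j\in N_t: v_j+w_j=u_j\}$. For $j\in R$,

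$$y_j-bu_j=(v_j+bw_j)-b(v_j+w_j)=\lambda v_j .$$

Therefore, by (7),

$$\lambda\,v(N_t)=y(R)-b\,u(R)+\lambda\,\ell(N_t\setminus R)\le\lambda k_t .$$

As $\lambda>0$, we obtain $v(N_t)\le k_t$. $\square$

Taking $n=1$ gives the convex hull of the constant capacity single node flow set with inflows and outflows. The proof also covers $b=0$, in which case (7) is implied by (5) and (6).

### 3.3 Extensions

The bound $z_j\le1$ played no special role, so the same proof allows general integer variables. For $n=1$ and no upper bounds, this is the case treated in [1].

**Corollary 1** *Suppose that $b_t\bmod c=b$ for all $t\in[1,n]$, and let $m_j\in\mathbb Z_+\cup\{\infty\}$ for $j\in N$. The convex hull of the solutions of (1) and (2) with $z$ integer and $z\le m$ is described by (1), (2), (4) and $z\le m$.*

*Proof* Replace $z\le1$ by $z\le m$ in (6) and (12), omitting infinite bounds. The matrix of $Q$ remains TU and its right-hand side remains integer. The proofs of Lemma 1, Proposition 1 and Theorem 1 then apply unchanged. $\square$

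As observed in [12], lower bounds with a common residue, imposed in place of the upper bounds (1), are handled by exchanging $N^+$ and $N^-$.

## 4 Final remarks

The proof shows why the two families of inequalities suffice. The greedy rule distributes one unit of $w$ along the path. At each node reached before this unit is used up, (8) is a flow cover inequality. At each remaining node, it is the original constraint (1). The common residue allows a single vector $w$ to serve all nodes, and the nesting of the sets $N_t$ allows a single order of the arcs to do so.

We have not considered the other results of [12], which concern two-sided bounds at a single node and lot-sizing with sales. It would be interesting to know whether the eliminations used there for the lot-sizing sets can also be replaced by an explicit lifting.
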